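\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\law}{\mathrm{P}^{(T)}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\varepsilon}

\title{A Short Proof of Semiparametric Optimality\\ in Cointegration Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

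\begin{abstract}
We give a short proof of the semiparametric power envelopes that \citet{Z23} obtained for cointegration tests, with and without a time trend, and of their attainment by kernel-based tests. The envelopes follow from two Gaussian integrals and the Neyman--Pearson inequality. Attainment follows from exchangeability: an exact variance formula for random permutations shows that a score estimated from the full sample only has to be consistent in mean square. Our bandwidth condition is weaker than the original one in dimensions one and two. In every higher dimension we show that the original condition is insufficient, and we prove attainment under a corrected one.
\end{abstract}

\section{Introduction}

The standard tests for cointegration, such as those of \citet{EG87} and \citet{J91}, rest on least squares or on a Gaussian likelihood. It is natural to ask how much more power is available when the innovation density is unknown. For a single series, \citet{ERS96} found the Gaussian power envelope, \citet{J08} derived semiparametric envelopes, and \citet{ZAW19} treated the density by an invariance argument based on Brownian bridges. For vector autoregressions, \citet{HAW16} studied tests whose power comes from a drift. \citet{Z23} treated local-to-unity alternatives. His main result has two halves: power envelopes for asymptotically invariant tests (his Theorems 3.2 and 3.3), and tests that attain them (his Theorem 4.1 and Corollary 4.1).\footnote{We refer throughout to the arXiv version of May 2023, and to the proof as its main text describes it.}

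The purpose of this paper is to prove both halves more simply. The original argument establishes convergence of experiments through \citet{HAW15}, represents the limit as an infinite system of stochastic differential equations, identifies a maximal invariant, and appeals to the Asymptotic Representation Theorem and to the optimality of profile likelihood. For attainment it uses the theory of \citet{S87} and \citet{KS97} on estimation without sample splitting. We use none of these results. Our argument has three parts.

First, an invariant test ignores the endpoints of certain Brownian motions, so we integrate these endpoints out of the likelihood ratio. One Gaussian integral removes the density perturbation, and a second removes the trend. The role of the bridges is due to \citet{ZAW19}; see \citet{HWZ26} for a recent treatment through ancillarity. The agreement of integrated and profile Gaussian likelihoods is classical \citep[Chapter 6]{LR05}.

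Second, and this is the main simplification, the estimated score is a symmetric function of the increments. Under the null hypothesis, the increments and the estimation errors therefore appear in uniformly random order. A permutation identity then bounds the error in the stochastic integral by the root mean square error of the score, and the dependence between the estimator and the data needs no further analysis. The idea of estimating scores from order statistics comes from rank theory \citep{HS67,vE70}, and permutation moments of double sums go back to \citet{D44}. \citet{FHPS03} use a conditioning argument to weaken Schick's conditions for efficient estimation. We have not seen the permutation argument applied to the present statistics.

Third, we prove mean square consistency of the kernel score directly in every dimension. The outline is that of \citet[Section 6]{B82}, shortened by writing the smoothed score as a conditional expectation, as in \citet{B65}. The calculation reveals that the bandwidth condition in \citet{Z23} must depend on the dimension $p$. For $p\le2$ we prove attainment under a weaker condition than his. For $p\ge3$ the attainment statement is false as printed, and we prove a corrected version. The envelopes are unaffected.

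Section~\ref{sec:model} sets out the model, Section~\ref{sec:env} derives the envelopes, and Section~\ref{sec:inf} shows that they are attained. Section~\ref{sec:band} discusses the bandwidth. All proofs are in the Appendix.

\section{Model}\label{sec:model}

We observe $y_1,\dots,y_T\in\R^p$ from
\[
y_t=\mu+\tau t+x_t,\qquad \Delta x_t=\Pi x_{t-1}+\e_t,\qquad x_0=0,
\]
where the $\e_t$ are i.i.d.\ with density $f$. The null hypothesis is $\Pi=0$.

\begin{assumption}\label{as:f}
The density $f$ is positive and absolutely continuous (that is, weakly differentiable). It has mean zero and a finite, positive definite covariance $\Sigma$. The score $\ell=-\nabla f/f$ has finite information $J=\E_f[\ell\ell']$.
\end{assumption}

This assumption is in force throughout. Integration by parts gives $\E_f\ell=0$ and $\E_f[\e\ell']=I$. The function $s=\sqrt f$ has weak gradient $-\ell s/2\in L^2$, so $s(\cdot-v)-s=\frac12\int_0^1v'(\ell s)(\cdot-rv)\,\dd r$. Since translation is continuous in $L^2$,
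\begin{equation}\label{eq:dqm}
s(\cdot-v)=s+\tfrac12v'\ell s+R_v,\qquad \|R_v\|_2\le c|v|,\qquad \|R_v\|_2=o(|v|)\ \text{ as }v\to0.
\end{equation}
Here and below $c$ is a generic constant. We write $|x|_A^2=x'Ax$. For a path $Y$ on $[0,1]$ we write $\bar Y=\int_0^1Y(u)\,\dd u$ and $Y^\circ(u)=Y(u)-uY(1)$.

\section{Semiparametric Power Envelopes}\label{sec:env}

\subsection{Preliminaries}

We use the local model of \citet{Z23}. Let $\mathbf b=(\mathbf b_1,\mathbf b_2,\dots)'$ be an orthonormal basis, consisting of bounded functions, of the orthogonal complement of $1$ and the coordinates of $\e$ in $L^2(f)$. Let $c_{00}$ be the space of finitely supported sequences. For $C\in\R^{p\times p}$, $\delta\in\R^p$ and $\eta\in c_{00}$, let $\law_{C,\delta,\eta}$ be the law of the data when
\[
\Pi=C/T,\qquad \tau=\delta/\sqrt T,\qquad \e_t\sim f_\eta=f\,(1+\eta'\mathbf b/\sqrt T).
\]
We fix $\mu\in\R^p$ and $\alpha\in(0,1)$, and abbreviate $\law_{0,0,0}$ to $\law_0$. Put $\Gamma=\E_f[\mathbf b\ell']$. Expanding $\ell-\Sigma^{-1}\e$ in the basis gives
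\[
\ell=\Sigma^{-1}\e+\Gamma'\mathbf b,\qquad J=\Sigma^{-1}+\Gamma'\Gamma .
\]

\subsection{The limiting experiment}

Under a measure $\PP$, let $W$ be a Brownian motion with covariance $\Sigma$, and let $V=(V_1,V_2,\dots)'$ consist of independent standard Brownian motions, independent of $W$. Put
\[
U=\Sigma^{-1}W+\Gamma'V,\qquad B=U^\circ,\qquad w=W(1),\qquad h(u)=C\{W(u)-u\delta\}+\delta .
\]
In Zhou's notation, $(W,U,V,B)$ is $(W_\e,W_{\ell_f},W_b,B_{\ell_f})$. The limiting experiment consists of the laws $\dd\PP_{C,\delta,\eta}=e^{L(C,\delta,\eta)}\dd\PP$, where
\begin{equation}\label{eq:L}
L(C,\delta,\eta)=\int_0^1h'\dd U+\eta'V(1)-\frac12\Big\{\int_0^1|h|_J^2\,\dd u+2\eta'\Gamma\bar h+|\eta|^2\Big\}.
\end{equation}
The test statistics are built from
\begin{equation}\label{eq:LM}
L^\M(C,\delta)=\int_0^1h'\dd B+\bar h'\Sigma^{-1}w-\frac12\Big\{\int_0^1|h|_J^2\,\dd u+\bar h'(\Sigma^{-1}-J)\bar h\Big\},
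\end{equation}
where $\int h'\dd B=\int h'\dd U-\bar h'U(1)$. With $\hat\delta_C$ the maximizer of $L^\M(C,\cdot)$, they are
\[
L^\mu(\bar C)=L^\M(\bar C,0),\qquad
L^\tau(\bar C;\bar C^*)=L^\M(\bar C,\hat\delta_{\bar C^*})-L^\M(0,\hat\delta_0),\qquad
L^\tau(\bar C)=L^\tau(\bar C;\bar C).
\]

\subsection{Eliminating $\eta$ and $\delta$}

A test $\phi(W,V)\in[0,1]$ is \emph{$\eta$-invariant} if it is unchanged when $V$ is replaced by $V+u\eta$, for every $\eta\in c_{00}$. It is \emph{$(\delta,\eta)$-invariant} if it is also unchanged when $(W,V)$ is replaced by $(W+ud,V+u\Gamma d)$, for every $d\in\R^p$. The latter map is the effect of adding a linear trend to the data.\footnote{The proofs are the same if the trend is taken to act on $W$ alone.} Consider the completed $\sigma$-fields
\[
\M=\sigma(W,V^\circ),\qquad \N=\sigma(W^\circ,V^\circ).
\]

\begin{lemma}\label{lem:inv}
An $\eta$-invariant test is $\M$-measurable, and a $(\delta,\eta)$-invariant test is $\N$-measurable.
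\end{lemma}

The power of an invariant test is therefore determined by a conditional expectation of $e^L$, which we now compute. Let
\[
H_C=\tfrac1{12}C'JC+(I-C/2)'\Sigma^{-1}(I-C/2).
\]
This matrix is positive definite, because $Cv=0$ and $(I-C/2)v=0$ force $v=0$.

\begin{proposition}\label{prop:int}
For all $C$, $\delta$ and $\eta$, the following hold.
\begin{itemize}
\item[(a)] $\EE\,e^{L(C,\delta,\eta)}=1$.
\item[(b)] $\EE[e^{L(C,\delta,\eta)}\mid\M]=e^{L^\M(C,\delta)}$.
\item[(c)] $L^\M(C,\cdot)$ is quadratic with Hessian $-H_C$, the statistic $L^\tau(C)$ is $\N$-measurable, and
\[
\EE[e^{L(C,\delta,\eta)}\mid\N]=\det(\Sigma H_C)^{-1/2}e^{L^\tau(C)}.
\]
\item[(d)] If $C\ne0$, the laws of $L^\mu(C)$ and $L^\tau(C)$ have no atoms.
\end{itemize}
\end{proposition}

\subsection{Power envelopes with and without a time trend}

Let $*$ stand for $\mu$ or $\tau$. In case $\mu$ we set $\delta=0$, and ``invariant'' means $\eta$-invariant. In case $\tau$ the parameter $\delta$ is free, and ``invariant'' means $(\delta,\eta)$-invariant. Let $\kappa^*(\bar C)$ be the $(1-\alpha)$-quantile of $L^*(\bar C)$ under $\PP$, and put
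\[
\phi^*(\bar C)=\one\{L^*(\bar C)>\kappa^*(\bar C)\},\qquad
\pi^*(\bar C;C)=\EE_{C,\delta,\eta}\,\phi^*(\bar C).
\]
By Proposition~\ref{prop:int}, $\pi^*$ does not depend on the nuisance parameters. Following \citet{Z23}, we call tests $\phi_T(y_1,\dots,y_T)$ \emph{asymptotically invariant} if there is an invariant $\phi$ such that, for all local parameters, the law of $\phi_T$ under $\law_{C,\delta,\eta}$ converges weakly to that of $\phi$ under $\PP_{C,\delta,\eta}$.

\begin{theorem}\label{thm:env}
In either case, let $\phi_T$ be asymptotically invariant with $\limsup_T\E_{0,\delta,\eta}\phi_T\le\alpha$. Then, for every $C\ne0$ and all values of the nuisance parameters,
\[
\limsup_{T\to\infty}\E_{C,\delta,\eta}\,\phi_T\le\pi^*(C;C).
\]
\end{theorem}

These are Theorems 3.2 and 3.3 of \citet{Z23}. At $C=0$ the likelihood ratio is constant, and the envelope is to be read as $\alpha$. The proof uses the sequence $\phi_T$ only through the convergence of its means, and it needs no expansion of finite-sample likelihoods.

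\section{Semiparametric Inference}\label{sec:inf}

\subsection{The tests}

Write $X_t=\Delta y_t$ for $t\ge2$. Let $K(x)=k(x_1)\cdots k(x_p)$ and $K_a(x)=a^{-p}K(x/a)$. For positive sequences $a=a_T$ and $b=b_T$, define
\[
\hat f(x)=\frac1T\sum_{t=2}^TK_a(x-X_t),\qquad \hat\ell=-\frac{\nabla\hat f}{\hat f+b}.
\]

\begin{assumption}\label{as:k}
(a) The function $k$ is a bounded, symmetric, continuously differentiable density with finite variance and $|\dot k|\le ck$. (b) We have $a\to0$, $b\to0$ and $Ta^{p+2}b\to\infty$.
\end{assumption}

Let $\hat\Sigma$ be any consistent estimator of $\Sigma$, and put\footnote{We repair two evident misprints in \citet{Z23}: the constant $c$ is missing from the displayed bound on $|\dot k|/k$, and the average is missing from $\hat J$.}
\begin{gather*}
W_T(u)=\frac1{\sqrt T}\sum_{t=2}^{\lfloor uT\rfloor}X_t,\qquad
\hat J=\frac1T\sum_{t=2}^T\hat\ell(X_t)\hat\ell(X_t)',\\
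\hat B(u)=\frac1{\sqrt T}\Big\{\sum_{t=2}^{\lfloor uT\rfloor}\hat\ell(X_t)-\frac{\lfloor uT\rfloor}T\sum_{t=2}^T\hat\ell(X_t)\Big\}.
\end{gather*}
The statistics $\hat L^\mu$ and $\hat L^\tau$ are obtained from $L^\mu$ and $L^\tau$ by substituting $(W_T,\hat B,\hat\Sigma,\hat J)$ for $(W,B,\Sigma,J)$. Integrands in Stieltjes integrals are always taken at their left limits.

\subsection{Semiparametric optimality}

We need three facts. The first says that the score estimator is consistent at the sample points.

\begin{lemma}\label{lem:score}
Under Assumption~\ref{as:k} and $\law_0$, we have $\E|\hat\ell(X_2)-\ell(X_2)|^2\to0$.
\end{lemma}

The second shows that no more than this is required of the estimator.

\begin{lemma}\label{lem:perm}
Let $x,e\in\R^n$ each have coordinates summing to zero, and let $\sigma$ be a uniformly random permutation of $\{1,\dots,n\}$. Then
\begin{align*}
\E\max_{j\le n}\Big(\sum_{t\le j}e_{\sigma(t)}\Big)^2&\le8|e|^2,\\
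\E\Big(\sum_{r<t}x_{\sigma(r)}e_{\sigma(t)}\Big)^2&=\frac{|x|^2|e|^2+2(x'e)^2}{12}\le\frac{|x|^2|e|^2}4 .
\end{align*}
\end{lemma}

The third transfers limits from the null hypothesis to local alternatives. It is the usual consequence of \eqref{eq:dqm}. We include a proof, along the lines of Le Cam's argument in \citet[Theorem 7.2]{vdV00}. Let $U_T(u)=T^{-1/2}\sum_{t=2}^{\lfloor uT\rfloor}\ell(X_t)$.

\begin{lemma}\label{lem:lr}
Under $\law_0$,
\[
\Big(W_T,\,U_T,\,\int_0^1W_T\,\dd U_T',\,\log\frac{\dd\law_{C,\delta,\eta}}{\dd\law_0}\Big)\Rightarrow\Big(W,\,U,\,\int_0^1W\dd U',\,L(C,\delta,\eta)\Big).
\]
\end{lemma}

Together they give the limits of the test statistics.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:k} hold. Under every $\law_{C,\delta,\eta}$, and with limits distributed according to $\PP_{C,\delta,\eta}$:
\begin{itemize}
\item[(a)] $\hat B\Rightarrow B$, and $\hat J\to J$ in probability;
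\item[(b)] $\hat L^\mu(\bar C)\Rightarrow L^\mu(\bar C)$ and $\hat L^\tau(\bar C;\bar C^*)\Rightarrow L^\tau(\bar C;\bar C^*)$ for all $\bar C$ and $\bar C^*$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:opt}
Let Assumption~\ref{as:k} hold. In either case, the tests $\hat\phi^*(\bar C)=\one\{\hat L^*(\bar C)>\kappa^*(\bar C)\}$ are asymptotically invariant and satisfy
\[
\lim_{T\to\infty}\E_{C,\delta,\eta}\,\hat\phi^*(\bar C)=\pi^*(\bar C;C)\qquad\text{for all }\bar C,\ C .
\]
For $\bar C\ne0$ they have asymptotic size $\alpha$ and attain the envelope at $C=\bar C$.
\end{corollary}

\begin{remark}
The critical value depends on $(\Sigma,J)$, but it can be estimated at no cost. Fix $\bar C\neq0$, and let $G_{\Sigma,J}$ be the null distribution function of $L^*(\bar C)$. We can write $W=\Sigma^{1/2}Z_1$ and $U=\Sigma^{-1}W+(J-\Sigma^{-1})^{1/2}Z_2$ with independent standard Brownian motions $Z_1,Z_2$. Hence $G_{\Sigma,J}$ is weakly continuous in $(\Sigma,J)$. Put $\tilde J=\hat\Sigma^{-1}+(\hat J-\hat\Sigma^{-1})_+$. By Proposition~\ref{prop:int}(d) and P\'olya's theorem, $G_{\hat\Sigma,\tilde J}\to G_{\Sigma,J}$ uniformly, in probability. The test that rejects when $G_{\hat\Sigma,\tilde J}(\hat L^*(\bar C))>1-\alpha$ therefore has the same limit as $\hat\phi^*(\bar C)$.
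\end{remark}

\section{Discussion of the bandwidth}\label{sec:band}

In place of $Ta^{p+2}b\to\infty$, \citet{Z23} assumes $Ta^4b^2\to\infty$. For $p\le2$ his condition implies ours, so Theorem~\ref{thm:conv} and Corollary~\ref{cor:opt} contain his statements. For larger $p$ a change cannot be avoided, because the variance of $\nabla\hat f$ has order $(Ta^{p+2})^{-1}$.

\begin{proposition}\label{prop:counter}
Let $p\ge3$, let $f$ be standard normal, and let $k$ be logistic. Take $b=1/\log T$ and $a=T^{-\gamma}$, where $1/(p+2)<\gamma<\min\{1/4,1/p\}$. Then $Ta^4b^2\to\infty$. Yet $\tr\hat J\to\infty$ in probability, and the rejection probability of $\hat\phi^\mu(-I)$ tends to zero, under every $\law_{C,0,\eta}$.
\end{proposition}

\appendix
\section{Proofs}

Apart from elementary probability, we use the following standard results.
\begin{itemize}
\item[(F1)] If $Z$ is a standard Brownian motion and $g$ is progressively measurable with $|g(u)|\le c(1+\sup_{r\le u}|Z(r)|)$, then $\exp(\int_0^1g'\dd Z-\frac12\int_0^1|g|^2\dd u)$ has mean one \citep[Corollary 3.5.16]{KS91}.
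\item[(F2)] If $S_T$ is the normalized partial-sum process of i.i.d.\ centered square-integrable vectors, then $(S_T,\int_0^1S_T\,\dd S_T')\Rightarrow(S,\int_0^1S\,\dd S')$, where $S$ is the Brownian motion with the same covariance \citep[Donsker's theorem and][Theorem 2.2]{KP91}.
\item[(F3)] If $(S_T,\log\dd Q_T/\dd P_T)\Rightarrow(S,L)$ under $P_T$ and $\EE e^L=1$, then $Q_T$ is contiguous to $P_T$, and under $Q_T$ the limit law of $S_T$ is $A\mapsto\EE[\one\{S\in A\}e^L]$ \citep[Le Cam's lemmas;][Section 3.10]{vdVW96}.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:env}}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Let $\xi=V(1)$ in the first case and $\xi=(\Sigma^{-1/2}w,V(1))$ in the second. Then $\xi$ is an i.i.d.\ standard normal sequence, independent of $\M$ and $\N$ respectively. Fix the paths that generate this $\sigma$-field. The test becomes a bounded function $\phi(\xi)$ that is unchanged by shifts $\theta$ in a dense subspace of $\ell_2$. For such $\theta$, the Gaussian shift formula gives
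\[
\EE\big[\phi(\xi)e^{\theta'\xi-|\theta|^2/2}\big]=\EE\phi(\xi+\theta)=\EE\phi(\xi).
\]
Thus $\phi(\xi)-\EE\phi(\xi)$ is orthogonal to these exponentials. Their span is dense in $L^2$, so $\phi(\xi)$ is almost surely constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
(a) Since $J=\Sigma^{-1}+\Gamma'\Gamma$,
\[
L=\Big\{\int h'\Sigma^{-1}\dd W-\frac12\int|h|^2_{\Sigma^{-1}}\dd u\Big\}+\Big\{\int(\Gamma h+\eta)'\dd V-\frac12\int|\Gamma h+\eta|^2\dd u\Big\}.
\]
Given $W$, the second term is normal and its exponential has mean one. Apply (F1) to the first.

(b) Subtracting \eqref{eq:LM} from \eqref{eq:L} gives
\[
L-L^\M=\theta'V(1)-\tfrac12|\theta|^2,\qquad\theta=\Gamma\bar h+\eta .
\]
Both $L^\M$ and $\theta$ are $\M$-measurable, and $V(1)$ is standard normal and independent of $\M$. This proves (b).

(c) Put $Y_v(u)=W^\circ(u)+uv$, so that $h=CY_{w-\delta}+\delta$. Constants integrate to zero against $\dd B$. Completing the square in \eqref{eq:LM} therefore gives
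\begin{equation}\label{eq:F}
L^\M(C,\delta)=\tfrac12|w|^2_{\Sigma^{-1}}+F_C(w-\delta),
\end{equation}
where
\[
F_C(v)=\int_0^1(CY_v)'\dd B-\frac12\int_0^1|C(Y_v-\bar Y_v)|_J^2\,\dd u-\frac12|v-C\bar Y_v|^2_{\Sigma^{-1}}.
\]
The function $F_C$ is an $\N$-measurable quadratic with Hessian $-H_C$. As $\max F_0=0$, we have $L^\tau(C)=\max F_C$. Now $w\sim N(0,\Sigma)$ is independent of $\N$, and the first term in \eqref{eq:F} cancels the exponent of its density. By (b),
\[
\EE[e^L\mid\N]=\det(2\pi\Sigma)^{-1/2}\int_{\R^p}e^{F_C(v)}\dd v=\det(\Sigma H_C)^{-1/2}e^{\max F_C}.
\]

(d) Choose $z$ with $Cz\ne0$, and put $\psi=gz$ with $g(u)=\cos2\pi u-\cos4\pi u$. The function $g$ vanishes at $0$ and $1$ and is orthogonal to $1$ and $u$. Gaussian projection gives $W=W^\perp+\zeta\psi$, where
\[
\zeta=\int\dot\psi'\Sigma^{-1}\dd W\Big/\int|\dot\psi|^2_{\Sigma^{-1}}\dd u
\]
is normal and independent of $(W^\perp,V)$. The term $\zeta\psi$ adds $\zeta\psi$ to $Y_v$ and $\zeta\Sigma^{-1}\psi$ to $B$, and it leaves $w$ and $\bar Y_v$ unchanged. The stochastic integral expands bilinearly, since its Riemann sums do. Using $\int g\dot g=0$, we get
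\[
F_C(v)=F_C^\perp(v)+A\zeta-\tfrac12\zeta^2\int_0^1|C\psi|_J^2\,\dd u ,
\]
where $F_C^\perp$ and $A$ are functions of $(W^\perp,V)$. The coefficient $A$ does not involve $v$, because $\int u\dot g=\int(u-\frac12)g=0$. Given $(W^\perp,V)$, both $L^\mu(C)=\frac12|w|^2_{\Sigma^{-1}}+F_C(w)$ and $L^\tau(C)=\max F_C$ are thus nonconstant quadratics in $\zeta$. Neither has an atom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $\phi$ be the invariant limit. Tests are bounded, so $\E_{C,\delta,\eta}\phi_T\to\EE_{C,\delta,\eta}\phi$. By Lemma~\ref{lem:inv} and Proposition~\ref{prop:int}(b,c),
\[
\EE_{C,\delta,\eta}\,\phi=c_C\,\EE[\phi\,e^{L^*(C)}],
\]
where $c_C=1$ in case $\mu$ and $c_C=\det(\Sigma H_C)^{-1/2}$ in case $\tau$. The same formula holds for $\phi^*=\phi^*(C)$. Applied to $\phi$ at the null, it gives $\EE\phi\le\alpha$, while $\EE\phi^*=\alpha$ by Proposition~\ref{prop:int}(d). Taking expectations in $(\phi^*-\phi)(e^{L^*(C)}-e^{\kappa^*(C)})\ge0$ yields
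\[
\pi^*(C;C)-\EE_{C,\delta,\eta}\,\phi\ge c_C\,e^{\kappa^*(C)}(\alpha-\EE\phi)\ge0.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:inf}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $f_a=f*K_a$, $\ell_a=-\nabla f_a/f_a$ and $\tilde\ell=-\nabla f_a/(f_a+b)$. Since $a|\nabla K_a|\le cK_a$, both $|\hat\ell|$ and $|\tilde\ell|$ are at most $c/a$.

\emph{Variance.} We have the identity
\[
(f_a+b)(\hat\ell-\tilde\ell)=(f_a-\hat f)\hat\ell+\nabla f_a-\nabla\hat f .
\]
Let $N=Ta^p$ and condition on $X_2=x$. As $K_a\le ca^{-p}$, the variables $\hat f(x)$ and $a\nabla\hat f(x)$ have variances at most $cf_a(x)/N$. Their means are within $c/N$ of $f_a(x)$ and $a\nabla f_a(x)$. Dividing by $(f_a+b)^2\ge\max\{bf_a,b^2\}$ gives
\[
\E|\hat\ell(X_2)-\tilde\ell(X_2)|^2\le\frac c{a^2}\Big(\frac1{Nb}+\frac1{N^2b^2}\Big)\to0 .
\]

\emph{Bias.} Let $Z\sim K$ be independent of $\e\sim f$. Let $g:\R^p\to\R^p$ be continuous with compact support, and put $\rho=\|\ell-g\|_{L^2(f)}$. From $\nabla f_a=-(\ell f)*K_a$ we get $\ell_a(\e+aZ)=\E[\ell(\e)\mid\e+aZ]$. Jensen's inequality then gives
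\[
\int|\ell_a-g|^2f_a\le\E|\ell(\e)-g(\e+aZ)|^2\to\rho^2 .
\]
Also $|\tilde\ell-g|\le|\ell_a-g|+|g|b/(f_a+b)$, and the last term has squared $L^2(f_a)$ norm at most $b\int|g|^2\to0$. Hence $\limsup\int|\tilde\ell-g|^2f_a\le\rho^2$.

To pass from $f_a$ to $f$, put $s_a=s*K_a$. By Jensen's inequality $s_a^2\le f_a$, so $f\le2f_a+2(s-s_a)^2$. Since $\E Z=0$, \eqref{eq:dqm} and dominated convergence give $\|s-s_a\|_2\le\E\|R_{aZ}\|_2=o(a)$. As $|\tilde\ell-g|\le c/a$, it follows that $\limsup\int|\tilde\ell-g|^2f\le2\rho^2$. We can choose $g$ to make $\rho$ arbitrarily small, so $\tilde\ell\to\ell$ in $L^2(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Generate $\sigma$ by sorting independent uniform variables $\omega_1,\dots,\omega_n$ on $[0,1]$. The partial sums are the values of $G(u)=\sum_ie_i\one\{\omega_i\le u\}=-\sum_ie_i\one\{\omega_i>u\}$. The process $G(u)/(1-u)$ is a martingale, and $\E G(\frac12)^2=|e|^2/4$. Doob's inequality gives $\E\sup_{u\le1/2}G(u)^2\le4|e|^2$. Replacing $\omega_i$ by $1-\omega_i$ gives the same bound on $[\frac12,1]$.

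For the double sum, use the decomposition of \citet{H48}:
\[
\one\{\omega_i<\omega_j\}=\tfrac12+\omega_j-\omega_i+\rho_{ij},\qquad i\ne j .
\]
Here $\rho_{ji}=-\rho_{ij}$, and $\rho_{ij}$ has mean zero given either $\omega_i$ or $\omega_j$. So the $\rho_{ij}$ with $i<j$ are centered and orthogonal, with variance $\frac14-\frac2{12}=\frac1{12}$. Multiply by $x_ie_j$ and sum over $i\neq j$. The linear terms vanish because $x$ and $e$ sum to zero, which leaves
\[
\sum_{r<t}x_{\sigma(r)}e_{\sigma(t)}=-\tfrac12x'e+\sum_{i<j}(x_ie_j-x_je_i)\rho_{ij}.
\]
By Lagrange's identity, the second moment is $\frac14(x'e)^2+\frac1{12}\{|x|^2|e|^2-(x'e)^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
Put $X_1=y_1-\mu$, $\beta=\eta'\mathbf b$ and $h_t=CT^{-1/2}\sum_{r<t}X_r+(I-\frac{t-1}TC)\delta$. The model reads $X_t=h_t/\sqrt T+\e_t$. The likelihood ratio is therefore $\prod_{t=1}^T(1+z_t)^2$, where
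\[
1+z_t=\{f_\eta(X_t-h_t/\sqrt T)/f(X_t)\}^{1/2}.
\]
Under $\law_0$ the $X_t$ are i.i.d.\ with density $f$, and $\max_t|h_t|=O_P(1)$. To expand the likelihood we may thus replace $h_t$ by $h_t\one\{|h_t|\le M\}$, for an arbitrary fixed $M$.

Let $\E_{t-1}$ denote conditioning on the past, and put
\[
q_t=h_t'\ell(X_t)+\beta(X_t),\qquad r_t=z_t-\frac{q_t}{2\sqrt T},\qquad Q_T=\frac1T\sum_t\E_{t-1}q_t^2 .
\]
As $\beta$ is bounded, $\sqrt{f_\eta}=s+\beta s/(2\sqrt T)+O(T^{-1})s$. By \eqref{eq:dqm} and continuity of translation, $\sum_t\E r_t^2\to0$. The $q_t^2$ are dominated by i.i.d.\ integrable variables. Hence $\max_t|q_t|=o_P(\sqrt T)$, and $T^{-1}\sum q_t^2=Q_T+o_P(1)$ by the weak law for uniformly integrable martingale differences. It follows that $\max_t|z_t|=o_P(1)$, and that $\sum z_t^2$ and $\sum\E_{t-1}z_t^2$ both equal $Q_T/4+o_P(1)$.

Since $\E_{t-1}(1+z_t)^2=1$, we have $2\E_{t-1}z_t=-\E_{t-1}z_t^2$. Also $\E_{t-1}q_t=0$, and $\sum(r_t-\E_{t-1}r_t)\to0$ in $L^2$. Therefore
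\begin{align*}
2\sum\log(1+z_t)&=2\sum(z_t-\E_{t-1}z_t)-\sum\E_{t-1}z_t^2-\sum z_t^2+o_P(1)\\
&=T^{-1/2}\sum q_t-\tfrac12Q_T+o_P(1).
\end{align*}
Here $Q_T=T^{-1}\sum(|h_t|_J^2+2\eta'\Gamma h_t)+|\eta|^2$, so this is the discrete form of \eqref{eq:L}. The contribution of $X_1$ is $o_P(1)$. Apply (F2) to $(X_t,\ell(X_t),\beta(X_t))$, whose covariance is that of $(W,U,\eta'V)$ at time one, and then the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Work first under $\law_0$, with all sums over $2\le t\le T$. Put $e_t=\hat\ell(X_t)-\ell(X_t)$ and $m_T=T^{-1}\sum|e_t|^2$. Let $\bar X$ and $\bar e$ be the sample means, and put
\begin{gather*}
B_T(u)=U_T(u)-\frac{\lfloor uT\rfloor}TU_T(1),\qquad
D_T(u)=\frac1{\sqrt T}\sum_{t\le uT}(e_t-\bar e),\\
A_T=\frac1T\sum_{r<t}(X_r-\bar X)(e_t-\bar e)'.
\end{gather*}
The process $\hat B-B_T-D_T$ has total variation at most $2|\bar e|/\sqrt T$. Summation by parts gives
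\[
\int_0^1W_T\,\dd D_T'=A_T-\sqrt T\,\bar X\bar D_T'.
\]

The estimator $\hat\ell$ is symmetric in $X_2,\dots,X_T$, so the pairs $(X_t,e_t)$ are exchangeable. Reordering them by an independent uniform permutation does not change their joint law. Condition on the data and apply Lemma~\ref{lem:perm} to each coordinate. After the reordering, the conditional second moments of $\sup|D_T|$ and $|A_T|$ are at most $8m_T$ and $\frac14m_TT^{-1}\sum|X_t|^2$, respectively. Since $\sqrt T\bar X$, $\sup|W_T|$ and $T^{-1}\sum|X_t|^2$ are $O_P(1)$, we obtain
\begin{equation}\label{eq:key}
\sup|\hat B-B_T|+\Big|\int_0^1W_T\,\dd(\hat B-B_T)'\Big|=O_P(\sqrt{m_T}).
\end{equation}
This bound holds for every choice of $a$ and $b$.

By exchangeability and Lemma~\ref{lem:score}, $\E m_T\to0$. The Cauchy--Schwarz inequality and the law of large numbers give $\hat J\to J$ in probability. Moreover, $\int W_T\,\dd B_T'=\int W_T\,\dd U_T'-\bar W_TU_T(1)'$. So \eqref{eq:key} and Lemma~\ref{lem:lr} give
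\begin{equation}\label{eq:joint}
\Big(W_T,\hat B,\int_0^1W_T\,\dd\hat B',\hat\Sigma,\hat J\Big)\Rightarrow\Big(W,B,\int_0^1W\dd B',\Sigma,J\Big),
\end{equation}
jointly with the log-likelihood ratio. By Proposition~\ref{prop:int}(a) and (F3), \eqref{eq:joint} also holds under $\law_{C,\delta,\eta}$, with the limit distributed according to $\PP_{C,\delta,\eta}$. This proves (a).

For (b), note that
\[
\int_0^1h'\dd B=\tr\Big(C\int_0^1W\dd B'\Big)+(C\delta)'\int_0^1B\,\dd u,
\]
and that the same identity holds for the sample versions. Thus $L^\M(C,\cdot)$ is a quadratic whose coefficients are continuous functions of the variables in \eqref{eq:joint}. Its Hessian $-H_C$ is invertible, so $\hat\delta_C$ is a continuous function of them as well. The continuous mapping theorem gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $\bar C=0$, both $\hat L^*$ and $L^*$ vanish identically. Otherwise Proposition~\ref{prop:int}(d) shows that $L^*(\bar C)$ has no atoms under $\PP_{C,\delta,\eta}\ll\PP$. Theorem~\ref{thm:conv} then gives $\hat\phi^*(\bar C)\Rightarrow\phi^*(\bar C)$. The limit is a function of $(W,V^\circ)$ in case $\mu$ and of $(W^\circ,V^\circ)$ in case $\tau$, so it is invariant. Its size is $\alpha$ and its power is $\pi^*(\bar C;C)$.
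\end{proof}

\subsection{Proof for Section~\ref{sec:band}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We have $Ta^4b^2\to\infty$, $Ta^p\to\infty$ and $Ta^{p+2}\to0$. Contiguity does not depend on the bandwidth, so it suffices to work under $\law_0$.

Condition on $X_2=x$. The moment bounds in the proof of Lemma~\ref{lem:score} give $\hat f(x)\to f(x)$ in probability. Since $\dot k(0)=0$, the variable $(Ta^{p+2})^{1/2}\partial_1\hat f(x)$ is a sum of $T-2$ i.i.d.\ terms, each bounded by $c(Ta^p)^{-1/2}$. Its mean tends to zero, and its variance tends to $f(x)\int(\partial_1K)^2>0$. By the central limit theorem it has a nondegenerate normal limit. Hence $|\hat\ell(X_2)|\to\infty$ in probability. By exchangeability, the expected fraction of indices $t$ with $|\hat\ell(X_t)|\le M$ tends to zero for each $M$. So $\tr\hat J\to\infty$ in probability.

Finally, $m_T\le2\tr\hat J+O_P(1)$, so \eqref{eq:LM} and \eqref{eq:key} give
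\[
\hat L^\mu(-I)\le O_P\big(1+(\tr\hat J)^{1/2}\big)-\tfrac12\lambda_T\tr\hat J .
\]
Here $\lambda_T$ is the least eigenvalue of $\int_0^1(W_T-\bar W_T)(W_T-\bar W_T)'\dd u$, which converges in law to a positive variable. Thus $\hat L^\mu(-I)\to-\infty$ in probability.
\end{proof}

\end{document}
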